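\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\qdl}{Q\textsf{d}$\mathcal{L}$\xspace}
\newcommand{\qdtl}{QdTL\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\dom}{\mathbin{\&}}
\newcommand{\id}{\mathrm{id}}

\title{Relative Completeness of Homogeneous Quantified Differential Temporal
Dynamic Logic without G\"odel Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hou's logic \qdtl expresses temporal properties of distributed hybrid systems.
Its main theorem is completeness relative to quantified differential equations
for homogeneous formulas, those whose temporal modalities are $[\alpha]\Box$ and
$\dia{\alpha}\Diamond$. We give a short, self-contained proof that uses neither
G\"odel encoding nor the completeness of the non-temporal base logic. The key
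observation is that one linear quantified differential equation acts as a
second-order quantifier, so that loop invariants and variants can quantify over
runs directly. We take programs in their vectorial form, with quantifier blocks
over objects and reals, and with the usual injectivity condition on assignments.
We read the rules as allowing an assignment to pass an unrelated modality. We
also adopt a known correction for blocked evolutions, without which the printed
calculus is unsound.
\end{abstract}

\section{Introduction}

A distributed hybrid system consists of an unbounded number of agents, such as
cars or aircraft, that make discrete decisions and move continuously. Platzer's
{\em quantified differential dynamic logic} (\qdl)~\cite{Platzer12} describes the
states in which such a system can stop. Safety also concerns the states through
which it passes. For this purpose Hou~\cite{Hou12} introduced {\em quantified
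differential temporal dynamic logic} (\qdtl), where $[\alpha]\Box\phi$ says that
no run of the program $\alpha$ ever violates $\phi$.

The main theorem about \qdtl~\cite[Theorem~2]{Hou12} says that its calculus
derives every valid homogeneous formula, given an oracle for properties of
quantified differential equations. Hou outlines how to extend Platzer's
completeness proof for \qdl, leaving the expressibility of temporal formulas to
be checked. Platzer's proof encodes states and finite sequences of states by real
numbers, and describes each program by a formula about these codes. It then
establishes expressibility, proves completeness separately for safety and
liveness assertions, and ends with an induction over arbitrary formulas.

The codes serve to quantify over runs. We observe that the oracle language can
already do this. The equation
\[
  \forall \bs{x}\,\forall r\;\; h(\bs{x},r)'=h(\bs{x},r+1)
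\]
has so many solutions that, from any initial state, it can turn $h(\cdot,0)$ into
any function. Its diamond modality is therefore an existential quantifier over
functions. A run is just a function with one more argument, so it needs no code.
Our contributions are the following:
\begin{itemize}
\item We show that quantified differential equations with quantifier blocks over
objects and reals define second-order quantification.
\item We deduce Hou's theorem for this language by showing that every homogeneous
formula is provably equivalent to a second-order formula. A single induction on
programs gives both expressibility and derivability, for boxes and diamonds
together. The only outside result used is Borel's lemma on Taylor series.
\end{itemize}
The statement in~\cite{Hou12} needs one repair, for evolutions that start outside
their domain (Section~\ref{sec:traces}). It also leaves some conventions about
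programs and rules implicit. We state the ones we use in
Sections~\ref{sec:syntax} and~\ref{sec:rules}. All proofs are in the appendices.

\section{Related Work}

Relative completeness is due to Cook~\cite{Cook78}. Our use of an exact invariant
and an exact variant for each loop is Harel's argument~\cite{Harel79}. Platzer
carried it over to hybrid systems by means of a G\"odel encoding of real
sequences~\cite{Platzer08}, and then to \qdl~\cite[Section~8]{Platzer12}, which is
the proof closest to ours. His later proofs for related
logics~\cite{Platzer15,Platzer17} work over any sufficiently expressive oracle,
so expressiveness remains to be established separately. Completeness by provably
correct translation appears, for example, in~\cite{BriegerMP24}.

Rules that decompose trace modalities were given by Beckert and
Schlager~\cite{BeckertS01} for discrete programs and by Platzer~\cite{Platzer07}
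for hybrid programs. They were developed further by Jeannin and
Platzer~\cite{JeanninP14} and by Ahmad and Jeannin~\cite{AhmadJ21}. Our
elimination of $\Box$ follows this line of work and uses Hou's rules. We claim no
novelty for that step. The correction for blocked evolutions is taken
from~\cite{JeanninP14}.

It is well known that second-order assertion languages make programs easy to
describe; see Blass and Gurevich~\cite{BlassG87} and Leivant~\cite{Leivant26}.
Non-uniqueness for infinite systems such as $u_k'=u_{k+1}$ is also classical
(see~\cite{Deimling77} for countable systems in general). What we add is that
this non-uniqueness puts second-order logic inside the oracle of \qdtl. We have
not seen this observation elsewhere.

\section{Syntax of \qdtl}\label{sec:syntax}

\subsection{Quantified Hybrid Programs}

There is a sort $\R$ with $0,1,+,-,\cdot$, and there are finitely many object
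sorts. Variables and function symbols of every type are in infinite supply.
Programs are given by
\[
\alpha,\beta ::= \forall\bs{i}\,f(\bs{s}):=\theta \mid
\forall\bs{i}\,f(\bs{s})'=\theta\dom\chi \mid {?\chi} \mid
\alpha\cup\beta \mid \alpha;\beta \mid \alpha^* .
\]
Here $\chi$ is first-order, $f$ does not occur in the terms $\bs{s}$, and $f$ is
real-valued in a differential equation. The domain $\chi$ is omitted when it is
$\mathit{true}$.

We use the vectorial form of the language: $\bs{i}$ is a possibly empty block of
variables of any sorts, including $\R$, and a differential equation may be a
finite system. The grammars in~\cite{Hou12,Platzer12} display one variable and
one equation. Platzer explains that blocks and systems are left out to simplify
notation~\cite[Section~3.2]{Platzer12}. As he does, we require each assignment to
have $f$ nullary or to be {\em injective}, meaning that distinct values of
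$\bs{i}$ always give distinct values of $\bs{s}$. Hou's calculus evaluates no
other assignments. Conditional terms, with first-order conditions, are unfolded
whenever they enter a formula.

\subsection{Formulas}

Hou's theorem concerns the {\em homogeneous} formulas
\[
\phi,\psi ::= \theta_1=\theta_2 \mid \theta_1\ge\theta_2 \mid \neg\phi \mid
\phi\wedge\psi \mid \forall i\,\phi \mid [\alpha]\phi \mid [\alpha]\Box\phi ,
\]
which we simply call formulas. Nesting is unrestricted. The other connectives and
$\exists$ are the usual abbreviations, $\dia{\alpha}\phi$ stands for
$\neg[\alpha]\neg\phi$, and $\dia{\alpha}\Diamond\phi$ stands for
$\neg[\alpha]\Box\neg\phi$. The formulas without $\Box$ make up \qdl. The oracle
language FOQD consists of the \qdl formulas in which the program of every
modality is a quantified differential equation.

\section{Semantics of \qdtl}

\subsection{Trace Semantics of Programs}\label{sec:traces}

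A {\em state} interprets the object sorts by infinite sets, which no program
changes, the variables by elements, and the function symbols by arbitrary
functions. Arithmetic has its standard meaning.

A {\em flow} of $\forall\bs{i}\,f(\bs{s})'=\theta\dom\chi$ from a state $\sigma$
is a family of states $(\sigma_t)_{0\le t\le r}$, where $r\ge0$ and
$\sigma_0=\sigma$, with two properties. First, $\sigma_t$ differs from $\sigma$
only at those positions of $f$ that are named by $\bs{s}$ for some value of
$\bs{i}$. Second, for every value of $\bs{i}$ and at every time, $\chi$ holds and
the value of $f(\bs{s})$ has the value of $\theta$ as its time derivative. The
derivative condition is void if $r=0$.

A {\em trace} is a finite nonempty sequence of single states and flows. It may be
followed by a failure mark $\Lambda$, in which case it {\em aborts}. Otherwise it
{\em terminates}.

\begin{definition}[Traces of Programs]\label{def:traces}
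The traces from a state $\sigma$ are as follows.
\begin{enumerate}
\item An injective assignment has the trace $(\sigma,\tau)$. To obtain $\tau$,
set $f(\bs{s})$ to $\theta$ for all values of $\bs{i}$ at once, evaluating
$\bs{s}$ and $\theta$ in $\sigma$. If $f$ is nullary, each value of $\bs{i}$
gives one possible $\tau$.
\item A differential equation has its flows from $\sigma$. If
$\sigma\not\models\forall\bs{i}\,\chi$, it has the trace $(\sigma,\Lambda)$
instead.
\item The test $?\chi$ has the trace $(\sigma)$ if $\sigma\models\chi$, and
$(\sigma,\Lambda)$ otherwise.
\item $\alpha\cup\beta$ has the traces of $\alpha$ and those of $\beta$.
\item $\alpha;\beta$ has the aborting traces of $\alpha$, and each terminating
trace of $\alpha$ followed by any trace of $\beta$ from its last state.
\item $\alpha^*$ has the traces of all $\alpha^n$, where $\alpha^0$ is
$?\mathit{true}$ and $\alpha^{n+1}$ is $\alpha^n;\alpha$.
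\end{enumerate}
\end{definition}

The aborting trace in clause~2 is the correction from~\cite{JeanninP14}. It is
absent in~\cite{Hou12}, although the soundness proof there assumes that every
program has a trace from every state. Without it, the program
$\gamma={?\mathit{true}};(x'=1\dom\mathit{false})$ has no trace, and yet Hou's
rules $\dia{;}\diamond$ and $\dia{?}\diamond$ derive
$\dia{\gamma}\Diamond\mathit{true}$. The negation of this formula is then valid,
so the uncorrected calculus could be complete only by being inconsistent. The
correction does not change the meaning of any \qdl formula.

\subsection{Valuation of Formulas}

Let $\rho(\alpha)$ relate $\sigma$ to the last state of each terminating trace of
$\alpha$ from $\sigma$. Let $\lambda(\alpha)$ relate $\sigma$ to every state on
any trace of $\alpha$ from $\sigma$; the mark $\Lambda$ does not count as a
state. Then $[\alpha]\phi$ holds in $\sigma$ iff $\phi$ holds in all its
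$\rho(\alpha)$-successors, and $[\alpha]\Box\phi$ holds iff $\phi$ holds in all
its $\lambda(\alpha)$-successors. The first-order clauses are standard. A formula
is {\em valid} if every state satisfies it. We compose relations from left to
right.

\begin{lemma}\label{lem:traces}
We have $\rho(\alpha\cup\beta)=\rho(\alpha)\cup\rho(\beta)$,
$\rho(\alpha;\beta)=\rho(\alpha)\rho(\beta)$ and
$\rho(\alpha^*)=\bigcup_{n\ge0}\rho(\alpha)^n$. Moreover, with $a$ an assignment,
differential equation or test,
\begin{align*}
\lambda(a)&=\id\cup\rho(a), &
\lambda(\alpha\cup\beta)&=\lambda(\alpha)\cup\lambda(\beta),\\
\lambda(\alpha;\beta)&=\lambda(\alpha)\cup\rho(\alpha)\lambda(\beta), &
\lambda(\alpha^*)&=\rho(\alpha^*)\lambda(\alpha).
\end{align*}
\end{lemma}

\section{Function Quantifiers as Differential Equations}\label{sec:so}

For a list of sorts $\bs{C}$ and a symbol $h:\bs{C}\times\R\to\R$, let $H_h$ be
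the program
\[
\forall\bs{x}{:}\bs{C}\;\forall r{:}\R\;\; h(\bs{x},r)'=h(\bs{x},r+1).
\]

\begin{lemma}[Shift Equation]\label{lem:shift}
For every state $\sigma$ and every function $p:\sigma(\bs{C})\to\R$, some flow of
$H_h$ from $\sigma$ ends in a state where $h(\cdot,0)=p$.
\end{lemma}

A {\em second-order formula} is built from atomic formulas by connectives,
first-order quantifiers, and quantifiers $\exists g$ that range over all functions
of the type of $g$. Real-valued $g$ suffice. Indeed, an object-valued $g$ can be
represented by a real-valued $\hat g$ that satisfies
$\forall\bs{x}\,\exists!y\;\hat g(\bs{x},y)=0$. One replaces atomic formulas
$P(g(\bs{u}))$ by $\exists y\,(\hat g(\bs{u},y)=0\wedge P(y))$, innermost
occurrences of $g$ first.

For real-valued $g$, and working from the inside out, we now read
\[
\exists g\,F \qquad\text{as}\qquad \dia{H_h}F^h .
\]
Here $h$ does not occur in $F$, and $F^h$ is $F$ with each $g(\bs{u})$ replaced by
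$h(\bs{u},0)$. This reading preserves meaning: $H_h$ changes only $h$, the formula
$F^h$ depends on $h$ only through $h(\cdot,0)$, and by Lemma~\ref{lem:shift} this
can become any function. We call the resulting FOQD formulas {\em assertions} and
continue to write them in second-order notation.

\section{Proof Calculus}

\subsection{Proof Rules}\label{sec:rules}

We need only the ordinary propositional and quantifier rules of Hou's calculus,
including cut, and the rules in Fig.~\ref{fig:rules}. As is customary for these
calculi~\cite{Platzer08,Platzer12}, a rule that rewrites one formula into another
may be applied on either side of a sequent. We therefore display such rules as
equivalences. Bound variables are renamed to avoid capture.

\begin{figure}[t]
\small
\[
\begin{array}{l@{\qquad}l}
([?]) & [?\chi]\phi\leftrightarrow(\chi\to\phi)\\
([\cup]) & [\alpha\cup\beta]\phi\leftrightarrow[\alpha]\phi\wedge[\beta]\phi\\
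([;]) & [\alpha;\beta]\phi\leftrightarrow[\alpha][\beta]\phi\\
([{:}*]) & [\forall\bs{i}\,n:=\theta]\phi(n)\leftrightarrow
            \forall\bs{i}\,\phi(\theta)\\
(\mathit{skip}) & [\A]\Upsilon(\bs{u})\text{ is interchangeable with }
            \Upsilon([\A]\bs{u})\\
([:=]) & P([\A]f(\bs{u}))\leftrightarrow
   \mathsf{if}\ \exists\bs{i}\,\bs{s}=[\A]\bs{u}\ \mathsf{then}\
   \forall\bs{i}\,(\bs{s}=[\A]\bs{u}\to P(\theta))\\
 & \hphantom{P([\A]f(\bs{u}))\leftrightarrow{}}
   \mathsf{else}\ P(f([\A]\bs{u}))\\[1ex]
([?]\Box) & [?\chi]\Box\phi\leftrightarrow\phi\\
([:=]\Box),\ ([']\Box) & [a]\Box\phi\leftrightarrow\phi\wedge[a]\phi\\
([\cup]\Box) & [\alpha\cup\beta]\Box\phi\leftrightarrow
            [\alpha]\Box\phi\wedge[\beta]\Box\phi\\
([;]\Box) & [\alpha;\beta]\Box\phi\leftrightarrow
            [\alpha]\Box\phi\wedge[\alpha][\beta]\Box\phi\\
([{}^*]\Box) & [\alpha^*]\Box\phi\leftrightarrow[\alpha^*][\alpha]\Box\phi
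\end{array}
\]
\[
([\,]\mathit{gen})\ \frac{\phi\to\psi}{[\alpha]\phi\to[\alpha]\psi}\qquad
(\dia{}\mathit{gen})\ \frac{\phi\to\psi}{\dia{\alpha}\phi\to\dia{\alpha}\psi}
\]
\[
(\mathit{ind})\ \frac{\phi\to[\alpha]\phi}{\phi\to[\alpha^*]\phi}\qquad
(\mathit{con})\ \frac{v>0\wedge V(v)\to\dia{\alpha}V(v-1)}
 {\exists v\,V(v)\to\dia{\alpha^*}\exists v{\le}0\;V(v)}
\]
\caption{The modal rules used in the proof. Here $\A$ is an injective assignment
$\forall\bs{i}\,f(\bs{s}):=\theta$, $P$ is atomic, $a$ is an assignment or a
differential equation, and $v$ does not occur in $\alpha$. The substitution in
$[{:}*]$ must be admissible.}
\label{fig:rules}
\end{figure}

\subsubsection{Non-temporal Rules}
The term $[\A]u$ denotes the value of $u$ after $\A$. Rule $[:=]$ is valid because
it distinguishes whether or not the position being read was overwritten. Rule
$[{:}*]$ restates clause~1 of Definition~\ref{def:traces}.

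For {\em skip}, Hou specifies only that $\Upsilon\ne f$. We let $\Upsilon$ be any
operator unrelated to $\A$: a connective, a relation symbol, a variable, a
function symbol other than $f$, a quantifier whose variable is not in $\A$, or a
modality that shares no uninterpreted symbol with $\A$. These instances are valid,
since $\A$ has exactly one outcome, changes only $f$, and reads nothing that
$\Upsilon$ changes. The only modalities we pass in this way are the function
quantifiers $\dia{H_h}$. Platzer's proof likewise has to apply assignments to
FOQD postconditions~\cite[Proposition~8.7]{Platzer12}.

The equivalences $[?]$, $[\cup]$ and $[;]$ are valid by
Definition~\ref{def:traces} and Lemma~\ref{lem:traces}. The rules {\em gen},
{\em ind} and {\em con} are the standard sound rules of dynamic logic.

\subsubsection{Temporal Rules}
The temporal equivalences restate the identities for $\lambda$ in
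Lemma~\ref{lem:traces}, so they are valid. The conjunct $\phi$ in $[']\Box$ is not
in~\cite{Hou12}. It accounts for the aborting trace added in
Definition~\ref{def:traces}. For equations with domain $\mathit{true}$ the printed
rule is valid and serves equally well below.

\subsection{Relative Completeness}

Write $\vdash\phi$ if $\phi$ is derivable when all valid FOQD formulas are taken
as axioms.

\begin{theorem}[Relative Completeness]\label{thm:main}
With the vectorial syntax of Section~\ref{sec:syntax}, the corrected traces of
Definition~\ref{def:traces} and the rules as read in Section~\ref{sec:rules},
every valid homogeneous \qdtl formula $\phi$ satisfies $\vdash\phi$.
\end{theorem}

Write $\phi\approx\psi$ if $\phi\leftrightarrow\psi$ is valid and
$\vdash\phi\leftrightarrow\psi$. The theorem follows from two eliminations, under
the same conventions.

\begin{proposition}[Elimination of $\Box$]\label{prop:box}
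For every formula $\phi$ there is a \qdl formula $\psi$ with $\phi\approx\psi$.
The derivation uses no oracle axioms.
\end{proposition}

\begin{proposition}[Reduction to Assertions]\label{prop:prog}
For every \qdl formula $\psi$ there is an assertion $F$ with $\psi\approx F$.
\end{proposition}

\section{Conclusions and Future Work}

Once quantified differential equations are seen to quantify over functions,
relative completeness needs no coding of states or sequences, and not even a
definition of the integers. The proof also shows how strong the oracle is. In the
vectorial language, FOQD, \qdl and homogeneous \qdtl all have exactly the
expressive power of second-order logic over the reals and the object sorts.

The equation $H_h$ has a quantifier block and moves infinitely many positions.
Hou's semantics imposes neither finiteness nor uniqueness on flows. If the oracle
is cut down to one quantified variable per equation, or to finitely many moving
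objects, our proof of Proposition~\ref{prop:prog} does not apply.
Proposition~\ref{prop:box} still does, and reduces the theorem to the completeness
of \qdl for that oracle, for which one would rely on~\cite{Platzer12} as Hou does.
We do not know a coding-free proof in that setting. The alternating modalities
$[\alpha]\Diamond$ and $\dia{\alpha}\Box$ lie outside Hou's theorem and are not
treated here.

\appendix

\section{Proofs of the Semantic Lemmas}

\begin{proof}[of Lemma~\ref{lem:traces}]
The identities for $\rho$ and for $\lambda(\alpha\cup\beta)$ are immediate from
Definition~\ref{def:traces}. Every program has a trace from every state. For a
differential equation this is the flow of duration $0$ or the aborting trace,
assignments and tests always have one, and the three program operations preserve
the property. Hence $\id\subseteq\lambda(\alpha)$, and every trace of $\alpha$ is
a prefix of a trace of $\alpha;\beta$.

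The first fact gives the identity for $\lambda(a)$, because an initial segment of
a flow is a flow. The second gives the identity for $\lambda(\alpha;\beta)$.
Finally, $\lambda(\alpha^0)=\id\subseteq\lambda(\alpha)$ and
$\lambda(\alpha^{n+1})=\lambda(\alpha^n)\cup\rho(\alpha)^n\lambda(\alpha)$. Taking
the union over $n$ gives the identity for $\lambda(\alpha^*)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:shift}]
Borel's lemma~\cite[Theorem~1.2.6]{Hormander83} states that for every real
sequence $(a_k)_{k\ge0}$ there is a smooth $u:\R\to\R$ with $u^{(k)}(0)=a_k$ for
all $k\ge0$.

Fix $\bs{c}\in\sigma(\bs{C})$ and $r\in[0,1)$. Put $a_k=\sigma(h)(\bs{c},r+k)$ for
$k\in\mathbb{Z}$, and choose such a $u$. By adding a smooth function that vanishes
near $0$, arrange that $u(1)=p(\bs{c})$. Define
\[
u_k=u^{(k)}\quad(k\ge0),\qquad
u_k(t)=a_k+\int_0^t u_{k+1}(z)\,dz\quad(k=-1,-2,\dots).
\]
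Then $u_k(0)=a_k$ and $u_k'=u_{k+1}$ for all $k\in\mathbb{Z}$. Give
$h(\bs{c},r+k)$ the value $u_k(t)$ at time $t\in[0,1]$. Every real is uniquely of
the form $r+k$, so doing this for all $\bs{c}$ and $r$ defines a flow of $H_h$
from $\sigma$. At time $1$ it has $h(\bs{c},0)=p(\bs{c})$ for all $\bs{c}$. \qed
\end{proof}

\section{Proof of Relative Completeness}

We use three properties of $\approx$.
\begin{description}
\item[(E1)] It is an equivalence relation preserved by $\neg$, $\wedge$,
$\forall i$ and the non-temporal modalities $[\alpha]$. This follows from the
propositional rules, the quantifier rules and $[\,]${\em gen}.
\item[(E2)] FOQD formulas with the same meaning are related by $\approx$, since
their equivalence is an oracle axiom.
\item[(E3)] If $\phi$ is valid and $\phi\approx F$ with $F$ in FOQD, then
$\vdash\phi$. Indeed, $F$ is valid, hence an axiom, and $\vdash F\to\phi$.
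\end{description}

\subsection{Elimination of $\Box$}

\begin{proof}[of Proposition~\ref{prop:box}]
Let $\mathcal{N}$ be the class of formulas for which the claim holds. It contains
the atomic formulas and is closed under the operations in (E1). Fix
$\phi\in\mathcal{N}$. We show $[\alpha]\Box\phi\in\mathcal{N}$ by induction on
$\alpha$. The temporal rule for $\alpha$ equates $[\alpha]\Box\phi$ with a formula
built by the operations in (E1) from $\phi$ and from formulas $[\beta]\Box\phi$,
where $\beta$ is a proper subprogram of $\alpha$. All of these lie in
$\mathcal{N}$. Thus $\mathcal{N}$ is closed under every formula constructor. \qed
\end{proof}

\subsection{Reduction to Assertions}

\begin{proof}[of Proposition~\ref{prop:prog}]
Let $\mathcal{D}$ be the class of formulas $\phi$ with $\phi\approx F$ for some
assertion $F$. It contains the atomic formulas and, by (E1), is closed under
connectives and first-order quantifiers. We show by induction on $\alpha$ that it
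is closed under $[\alpha]$, or equivalently under $\dia{\alpha}$. By (E1), we may
assume that the postcondition is an assertion $F$.

\medskip\noindent
{\em Tests, choice and composition.} Apply $[?]$, $[\cup]$ or $[;]$ and the
induction hypothesis.

\medskip\noindent
{\em Assignments.} By (E2), rename the bound variables and the auxiliary symbols
$h$ of $F$ so that they do not occur in the assignment $\A$. If the assigned
symbol is nullary, $[{:}*]$ gives an assertion at once. Otherwise, {\em skip} and
(E1) move $[\A]$ down to the terms of the atomic formulas. Each further use of
{\em skip} or $[:=]$ replaces an atomic formula by a first-order combination of
atomic formulas, each with fewer symbols under the prefixes $[\A]$. So the
prefixes eventually disappear, and an assertion remains.

\medskip
The last two cases share some notation. Let $\bs{f}$ list the symbols that the
program assigns or evolves. Let $\bs{G}$ be a matching list of new symbols, each
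with an additional real first argument. For a real $t$, the functions
$\bs{G}_t=\bs{G}(t,\cdot)$ determine a state, namely the current state with
$\bs{G}_t$ in place of $\bs{f}$. For a term or assertion $E$, let $E[\bs{G}_t]$ be
the result of substituting $\bs{G}_t$ for $\bs{f}$ without capture. It evaluates
$E$ in that state. Equations between functions, such as $\bs{G}_t=\bs{f}$,
abbreviate pointwise equality and are first-order.

\medskip\noindent
{\em Differential equations.} Writing out the definition of a flow, we see that
$\dia{\forall\bs{i}\,f(\bs{s})'=\theta\dom\chi}F$ has the same meaning as the
assertion
\[
\exists G\,\exists r{\ge}0\,\Bigl(G_0=f\wedge F[G_r]\wedge
\forall t{\in}[0,r]\,\bigl(\mathit{Fix}\wedge
\forall\bs{i}\,(\chi[G_t]\wedge\mathit{Der})\bigr)\Bigr),
\]
where
\begin{align*}
\mathit{Fix}\;\equiv\;&\forall\bs{x}\,\bigl((\neg\exists\bs{i}\;\bs{x}=\bs{s})
   \to G(t,\bs{x})=f(\bs{x})\bigr),\\
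\mathit{Der}\;\equiv\;&\forall\varepsilon{>}0\,\exists\delta{>}0\,
   \forall z{\in}[0,r]\,\bigl(|z-t|<\delta\to{}\\
 &\qquad|f(\bs{s})[G_z]-f(\bs{s})[G_t]-(z-t)\,\theta[G_t]|
   \le\varepsilon\,|z-t|\bigr).
\end{align*}
For a system, take one $\mathit{Der}$ per equation, and one $\mathit{Fix}$ per
evolving symbol, exempting all its positions named on left-hand sides. Both
formulas are in FOQD, so (E2) applies.

\medskip\noindent
{\em Loops.} Consider $\dia{\alpha^*}F$. Let $\bs{g}$ be new symbols of the same
types as $\bs{f}$. The induction hypothesis gives an assertion
$R(\bs{f},\bs{g})\approx\dia{\alpha}\,\bs{f}=\bs{g}$. Since $\alpha$ changes only
$\bs{f}$ and does not mention $\bs{g}$, the assertion $R(\bs{G}_x,\bs{G}_{x-1})$
says that $\alpha$ can lead from the state $\bs{G}_x$ to the state
$\bs{G}_{x-1}$. With new real variables $v$ and $x$, define
\begin{align*}
V(v)\;\equiv\;\exists\bs{G}\,\Bigl(\bs{G}_v=\bs{f}\wedge\forall x{\le}v\,
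 \bigl(&(x>0\to R(\bs{G}_x,\bs{G}_{x-1}))\\[-1ex]
 &{}\wedge(x\le0\to F[\bs{G}_x])\bigr)\Bigr).
\end{align*}
Put $n(v)=\max(0,\lceil v\rceil)$. We claim that
\begin{equation}\label{eq:variant}
V(v)\text{ holds iff exactly $n(v)$ iterations of $\alpha$ can reach }F.
\end{equation}
Given $\bs{G}$, the states $\bs{G}_v,\bs{G}_{v-1},\dots,\bs{G}_{v-n(v)}$ form such
a run, because the last index is at most $0$ and the others are positive.
Conversely, given such a run $\tau_{n(v)},\dots,\tau_1,\tau_0$, let $\bs{G}_x$ be
$\tau_{n(x)}(\bs{f})$ for $x\le v$, and arbitrary for $x>v$. This is a witness,
since $n(x-1)=n(x)-1$ for $x>0$ and $n(x)=0$ for $x\le0$.

By~\eqref{eq:variant}, the assertion $W\equiv\exists v\,V(v)$ has the same meaning
as $\dia{\alpha^*}F$, and the following four formulas are valid:
\begin{align}
v>0\wedge V(v)&\to\dia{\alpha}V(v-1), &
(\exists v{\le}0\;V(v))&\to F, \label{eq:con}\\
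\neg W&\to[\alpha]\neg W, & \neg W&\to\neg F. \label{eq:ind}
\end{align}
They lie in $\mathcal{D}$ by the induction hypothesis for $\alpha$, so they are
derivable by (E3). From~\eqref{eq:con}, the rules {\em con} and $\dia{}${\em gen}
give $\vdash W\to\dia{\alpha^*}F$. From~\eqref{eq:ind}, the rules {\em ind} and
$[\,]${\em gen} give $\vdash\neg W\to[\alpha^*]\neg F$. Hence
$\dia{\alpha^*}F\approx W$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\phi$ be valid. Propositions~\ref{prop:box} and~\ref{prop:prog} give an
assertion $F$ with $\phi\approx F$. Assertions are FOQD formulas, so
$\vdash\phi$ by (E3). \qed
\end{proof}

\end{document}
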